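# A short proof of the limit theorem for PDE-regularised spatial quantile regression on a fixed mesh

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the limit theorem of Castiglione, Arnone, Bernardi, Farcomeni and Sangalli for the finite element quantile estimator with differential regularisation. The estimator is located by evaluating a subgradient at twice as many points as there are mesh nodes. This replaces the quadratic expansion of the loss, the convexity lemma and the argmin theorem of the usual argument. Asymptotic normality is obtained under the conditions used in the original proof. These include a fixed mesh, independent responses, a correctly specified quantile and uniform local regularity of the error laws. The same device gives the bias and mean squared error outside an event of exponentially small probability. That event can be restored if the errors have a bounded average moment of some positive order. This last condition is missing from the original statement, and we show that it is necessary for identically distributed errors and a pure diffusion penalty.

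*Keywords:* Asymptotic normality, Convergence of moments, Finite elements, Quantile regression, Subgradients

*2020 MSC:* Primary 62G08, Secondary 62F12

## 1. Introduction

This note concerns the large-sample behaviour of a quantile surface estimated from spatial data. Castiglione et al. [4] fit such a surface by minimising the pinball loss plus the squared misfit of a Partial Differential Equation (PDE), over a finite element space. Their main result [4, Theorem 1] makes three assertions for a fixed mesh and a smoothing parameter with $\sqrt n\,\lambda\to\bar\lambda<\infty$. The estimator is asymptotically normal, its Mean Squared Error (MSE) is $O(n^{-1})$, and its bias is $o(n^{-1/2})$ when $\bar\lambda=0$.

The proof in [4] follows the convexity method of [8, 12, 15], which is the simplest route to the normal limit known to us; see [3] for a recent account. The method has three stages. The loss is expanded to second order, here through Knight's identity. The convexity lemma makes the expansion uniform on compact sets. A further lemma compares the minimisers of two uniformly close functions. Another line of work establishes uniform linearity of a monotone score and then inverts it [2, 10, 14, 16]. Convergence of moments calls for additional tail estimates, such as the maximal inequalities used in [11] or the non-uniform Berry–Esseen bounds for $L_1$ regression in [6]. No such estimate is given in [4], where the $o_{\mathrm p}(1)$ remainder is discarded when taking expectations.

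We work instead from one inequality: a subgradient at any point confines the minimiser to a half-space. With $N$ mesh nodes, $2N$ suitable half-spaces confine it to a box (Lemma 1). A small box gives the normal limit, and a large box gives the tail bound needed for moments. In both cases the only random quantities are weighted sums of independent indicators at finitely many deterministic points. The loss is never expanded, and no random function is shown to converge uniformly. Beyond elementary probability, we use only the central limit theorem and Hoeffding's inequality.

Several ingredients are classical. The half-space inequality is the form of the optimality condition associated with Minty [13]. In dimension one, our use of it reduces to the textbook treatment of sample quantiles [17, Section 2.3], extended to scalar convex M-estimators in [5]. Rounding a tight random vector to a finite set is Le Cam's discretisation device [see, e.g., 18, Section 5.7], and finite nets also underlie the proof of the convexity lemma in [15]. The principle that a very large estimate requires many large errors appears in [7]. The role of a moment of arbitrarily small order is known from [1, 6]. Our contribution is the short multivariate argument that combines these ideas.

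Section 2 recalls the estimator. Section 3 states the theorem and the two lemmas behind it, and explains why the hypotheses printed in [4] must be completed. Section 4 contains closing comments. All proofs are in the Appendix, and none uses a result of [4].

## 2. Spatial quantile regression model

Let $Y_1,\dots,Y_n$ be absolutely continuous responses, observed at deterministic locations $\mathbf p_1,\dots,\mathbf p_n$ of a triangulated planar domain. Fix $\alpha\in(0,1)$. Let $f_\alpha$ be the $\alpha$-quantile field, and let $\mathbf f_\alpha\in\mathbb R^N$ collect its values at the $N$ nodes of the mesh, which does not change with $n$.

We write $\boldsymbol\psi(\mathbf p)$ for the vector of piecewise linear nodal basis functions, $\boldsymbol\psi_i=\boldsymbol\psi(\mathbf p_i)$, and $\boldsymbol\Psi$ for the matrix with rows $\boldsymbol\psi_i^\top$. The basis functions are non-negative and sum to one, so $\|\boldsymbol\psi_i\|_1=1$.

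The estimator $\hat{\mathbf f}_\alpha$ of [4] is any measurable minimiser over $\mathbb R^N$ of the convex function

$$
J_\alpha(\mathbf f)=\frac1n\sum_{i=1}^n\rho_\alpha(Y_i-\boldsymbol\psi_i^\top\mathbf f)+\frac\lambda2(\mathbf R_1\mathbf f-\mathbf u-\boldsymbol\gamma)^\top\mathbf R_0^{-1}(\mathbf R_1\mathbf f-\mathbf u-\boldsymbol\gamma),
$$

where $\rho_\alpha(x)=x\{\alpha-\mathbb I(x<0)\}$ and $\lambda=\lambda_n>0$. The mass matrix $\mathbf R_0$ is positive definite. The matrix $\mathbf R_1$ and the vectors $\mathbf u$ and $\boldsymbol\gamma$ discretise the differential operator, the forcing term and the Neumann data. Their particular form plays no role in the proof of the theorem. We set

$$
\mathbf P=\mathbf R_1^\top\mathbf R_0^{-1}\mathbf R_1,\qquad \mathbf g_\alpha=\mathbf R_0^{-1}(\mathbf R_1\mathbf f_\alpha-\mathbf u-\boldsymbol\gamma),\qquad \mathbf m_n=\sqrt n\,\lambda\,\mathbf R_1^\top\mathbf g_\alpha .
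$$

Thus $\mathbf g_\alpha$ is the discrete PDE misfit, as in the proof of [4, Theorem 1].

## 3. Large sample properties

### 3.1. Assumptions and main result

Let $\varepsilon_i=Y_i-\boldsymbol\psi_i^\top\mathbf f_\alpha$ have distribution function $\Pi_i$, and let $\pi_i$ be its density at zero. Define

$$
\mathbf D_{0,n}=\frac{\alpha(1-\alpha)}n\sum_{i=1}^n\boldsymbol\psi_i\boldsymbol\psi_i^\top,\qquad \mathbf D_{1,n}=\frac1n\sum_{i=1}^n\pi_i\,\boldsymbol\psi_i\boldsymbol\psi_i^\top .
$$

**Assumption 1.** The $\pi_i$ are bounded away from $0$ and $\infty$.

**Assumption 2.** The matrix $\boldsymbol\Psi$ has rank $N$ for all large $n$.

**Assumption 3.** The matrices $\mathbf D_{0,n}$ and $\mathbf D_{1,n}$ converge to positive definite limits $\mathbf D_0$ and $\mathbf D_1$.

**Assumption 4.** The $\varepsilon_i$ are independent, and there is a non-decreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that $|\Pi_i(t)-\alpha-\pi_it|\le|t|\,\omega(|t|)$ for all $i$ and $t$.

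**Assumption 5** (for exact moments only)**.** For some $\eta>0$, $M=\sup_n n^{-1}\sum_{i=1}^n\mathrm E|\varepsilon_i|^\eta<\infty$.

Assumptions 1–3 are those listed in [4], the first being needed only at the data locations. Assumption 2 makes $J_\alpha$ coercive, so that a minimiser exists.

Assumption 4 records what the proof in [4] uses without listing it. That proof takes the errors to be independent with $\Pi_i(0)=\alpha$. It also uses the expansion $\int_0^t\{\Pi_i(s)-\alpha\}\,\mathrm ds=\pi_it^2/2+O(|t|^3)$ uniformly in $i$. Since $\Pi_i$ is monotone, left and right difference quotients with step $|t|^{3/2}$ turn this into Assumption 4 with $\omega(t)=O(t^{1/2})$.

Assumption 5 does not appear in [4]. It allows, for instance, Cauchy errors. Section 3.3 shows that neither Assumption 4 nor Assumption 5 can simply be deleted.

**Theorem 1.** *Let $\sqrt n\,\lambda\to\bar\lambda\in[0,\infty)$, and set $\hat{\boldsymbol\delta}_n=\sqrt n(\hat{\mathbf f}_\alpha-\mathbf f_\alpha)$, $\boldsymbol\mu=-\bar\lambda\mathbf D_1^{-1}\mathbf R_1^\top\mathbf g_\alpha$ and $\boldsymbol\Sigma=\mathbf D_1^{-1}\mathbf D_0\mathbf D_1^{-1}$. Under Assumptions 1–4, the following hold.*

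*(i) $\hat{\boldsymbol\delta}_n\xrightarrow{\mathrm d}\mathrm N_N(\boldsymbol\mu,\boldsymbol\Sigma)$.*

*(ii) For each $R>0$, the event $A_n=\{\|\hat{\mathbf f}_\alpha-\mathbf f_\alpha\|_\infty\le R\}$ has probability $1-O(e^{-cn})$ for some $c>0$, and*

$$
\mathrm E\{\hat{\boldsymbol\delta}_n\mathbb I(A_n)\}\to\boldsymbol\mu,\qquad \mathrm E\{\hat{\boldsymbol\delta}_n\hat{\boldsymbol\delta}_n^\top\mathbb I(A_n)\}\to\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top. \tag{1}
$$

*(iii) If Assumption 5 also holds, then (1) holds without the indicators. In particular,*

$$
\mathrm{MSE}(\hat{\mathbf f}_\alpha)=n^{-1}\mathrm E(\hat{\boldsymbol\delta}_n\hat{\boldsymbol\delta}_n^\top)=O(\lambda^2+n^{-1}+\lambda n^{-1})=O(n^{-1}),
$$

*and $\sqrt n\,\mathrm E(\hat{\mathbf f}_\alpha-\mathbf f_\alpha)\to\mathbf 0$ whenever $\lambda=o(n^{-1/2})$.*

### 3.2. Localisation by the score

The convex function $a\mapsto\rho_\alpha(\varepsilon-a)$ has right derivative $\mathbb I(\varepsilon\le a)-\alpha$. Hence the score

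$$
\mathbf G_n(\mathbf x)=\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\psi_i\big\{\mathbb I(\varepsilon_i\le\boldsymbol\psi_i^\top\mathbf x/\sqrt n)-\alpha\big\}+\mathbf m_n+\lambda\mathbf P\mathbf x
$$

is a subgradient of $\mathbf x\mapsto nJ_\alpha(\mathbf f_\alpha+\mathbf x/\sqrt n)$. As $\hat{\boldsymbol\delta}_n$ minimises this function, the definition of a subgradient gives

$$
\mathbf G_n(\mathbf x)^\top(\hat{\boldsymbol\delta}_n-\mathbf x)\le0\qquad\text{for all }\mathbf x\in\mathbb R^N. \tag{2}
$$

Let $\mathcal E=\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$ be the signed coordinate vectors. Let $\kappa$ be the largest absolute entry of $\mathbf D_1^{-1}$, so that $\|\mathbf D_1^{-1}\mathbf v\|_\infty\le\kappa\|\mathbf v\|_1$. The first lemma is deterministic.

**Lemma 1.** *Let $\mathbf z\in\mathbb R^N$ and $t>0$. If*

$$
\|\mathbf G_n(\mathbf z+t\mathbf D_1^{-1}\mathbf e)-t\mathbf e\|_1\le t/2\qquad\text{for all }\mathbf e\in\mathcal E, \tag{3}
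$$

*then $\|\hat{\boldsymbol\delta}_n-\mathbf z\|_\infty\le3\kappa t$.*

To check (3), it is enough to understand the score at one point at a time.

**Lemma 2.** *Under Assumptions 1–4, with $\lambda\to0$,*

$$
\|\mathrm E\,\mathbf G_n(\mathbf x)-\mathbf m_n-\mathbf D_1\mathbf x\|_1\le\big\{\omega(\|\mathbf x\|_\infty/\sqrt n)+o(1)\big\}\|\mathbf x\|_\infty, \tag{4}
$$

*where the $o(1)$ term does not depend on $\mathbf x$. Moreover, $\mathbf G_n(\mathbf x)=\mathbf G_n(\mathbf 0)+\mathbf D_1\mathbf x+o_{\mathrm p}(1)$ for each fixed $\mathbf x$.*

Part (i) of the theorem comes from Lemma 1 with $t$ small and $\mathbf z$ close to $-\mathbf D_1^{-1}\mathbf G_n(\mathbf 0)$. Part (ii) comes from the same lemma with $t$ large and $\mathbf z=\mathbf 0$.

### 3.3. Role of the assumptions

Read with Assumptions 1–3 alone, the statement in [4] is false. The following observations show this, and are not used to prove Theorem 1.

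**Remark 1** (Centring)**.** Take $\alpha=1/2$, and let the locations cycle through three non-collinear interior points of each triangle. Let $f_\alpha$ be a sum of smooth bumps, equal to one at these points and to zero at the nodes and near the boundary. Add independent standard normal noise. Then Assumptions 1–3 hold and $\mathbf f_\alpha=\mathbf 0$. The data, however, have the same law as under the constant field one, so Theorem 1(i) gives $\hat{\mathbf f}_\alpha\to\mathbf 1$ in probability. What fails is the condition $\Pi_i(0)=\alpha$ in Assumption 4.

The next result covers pure diffusion penalties with Neumann conditions, as used in the simulations of [4], since these satisfy $\mathbf R_1\mathbf 1=\mathbf 0$.

**Proposition 1.** *Let the $\varepsilon_i$ be independent and identically distributed, and let $\mathbf R_1\mathbf 1=\mathbf 0$. If $\mathrm E\|\hat{\mathbf f}_\alpha-\mathbf f_\alpha\|_\infty<\infty$ for even one $n$, then Assumption 5 holds.*

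For example, the density $\{2(e+|t|)\log^2(e+|t|)\}^{-1}$ is positive, Lipschitz and symmetric. It therefore satisfies Assumptions 1 and 4 with $\alpha=1/2$. It has no finite absolute moment of positive order, so under such a penalty the MSE is infinite for every $n$.

**Remark 2** (Asymptotic and exact moments)**.** The bias and variance computed in [4] are those of a linear approximation to $\hat{\boldsymbol\delta}_n$. In that sense the moment assertions need no tail condition. The proof of part (i) gives $\hat{\boldsymbol\delta}_n=\boldsymbol\delta_n^*+o_{\mathrm p}(1)$ for a linear statistic $\boldsymbol\delta_n^*$ whose mean tends to $\boldsymbol\mu$ and whose covariance tends to $\boldsymbol\Sigma$. Parts (ii) and (iii) concern the estimator itself.

## 4. Discussion

The normal limit rests on inequality (2), two short lemmas and a rounding step. Consistency and tightness of the estimator need no separate proof, and the minimiser need not be unique. Since Lemma 1 holds at every scale $t$, it also supplies the local tail bound, with a union bound over $2N^2$ scalar sums in place of a maximal inequality.

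As in [4], the mesh is fixed, and our constants depend on $N$ and $\kappa$. Remark 1 shows that a general quantile field cannot be recovered on a fixed mesh. Treating mesh refinement would require control of these constants and of the interpolation error, which we do not attempt here.

## Appendix

We use two classical results.

- *Central limit theorem* [18, Proposition 2.27]. If the vectors $\mathbf X_i$ are independent, centred and uniformly bounded, and $n^{-1}\sum_{i\le n}\mathrm{Var}(\mathbf X_i)\to\mathbf V$, then $n^{-1/2}\sum_{i\le n}\mathbf X_i\xrightarrow{\mathrm d}\mathrm N(\mathbf 0,\mathbf V)$.
- *Hoeffding's inequality* [9]. If the $X_i$ are independent and each lies in an interval of length one, then $\Pr\{|\sum_{i\le n}(X_i-\mathrm EX_i)|>s\sqrt n\}\le2e^{-2s^2}$ for $s>0$.

Throughout, $r=\|\hat{\mathbf f}_\alpha-\mathbf f_\alpha\|_\infty$.

**Proof of Lemma 1:** Choose $\mathbf e\in\mathcal E$ with $\mathbf e^\top(\hat{\boldsymbol\delta}_n-\mathbf z)=\|\hat{\boldsymbol\delta}_n-\mathbf z\|_\infty$, and put $\mathbf v=\mathbf G_n(\mathbf z+t\mathbf D_1^{-1}\mathbf e)$. Using (3), then (2), then (3) again,

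$$
\tfrac t2\|\hat{\boldsymbol\delta}_n-\mathbf z\|_\infty\le\mathbf v^\top(\hat{\boldsymbol\delta}_n-\mathbf z)\le t\,\mathbf v^\top\mathbf D_1^{-1}\mathbf e\le\tfrac32\kappa t^2 .\qquad\square
$$

**Proof of Lemma 2:** Put $t_i=\boldsymbol\psi_i^\top\mathbf x/\sqrt n$, so that $|t_i|\le\|\mathbf x\|_\infty/\sqrt n$. Then

$$
\mathrm E\,\mathbf G_n(\mathbf x)-\mathbf m_n-\mathbf D_1\mathbf x=\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\psi_i\{\Pi_i(t_i)-\alpha-\pi_it_i\}+(\mathbf D_{1,n}+\lambda\mathbf P-\mathbf D_1)\mathbf x,
$$

and Assumptions 3 and 4 give (4). For fixed $\mathbf x$, the mean of $\mathbf G_n(\mathbf x)-\mathbf G_n(\mathbf 0)$ therefore tends to $\mathbf D_1\mathbf x$. By independence, each of its coordinates has variance at most $\max_{i\le n}|\Pi_i(t_i)-\Pi_i(0)|=O(n^{-1/2})$. Chebyshev's inequality gives the second claim. $\square$

**Proof of Theorem 1:**

*Part (i).* The vector $\mathbf G_n(\mathbf 0)$ has mean $\mathbf m_n\to\bar\lambda\mathbf R_1^\top\mathbf g_\alpha$ and covariance $\mathbf D_{0,n}\to\mathbf D_0$. By the central limit theorem,

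$$
\boldsymbol\delta_n^*:=-\mathbf D_1^{-1}\mathbf G_n(\mathbf 0)\xrightarrow{\mathrm d}\mathrm N_N(\boldsymbol\mu,\boldsymbol\Sigma).
$$

Fix $t,\zeta>0$. Since $\boldsymbol\delta_n^*$ is tight, there is a finite deterministic set $Z$ such that, for every $n$, with probability at least $1-\zeta$,

$$
\|\mathbf D_1(\mathbf z-\boldsymbol\delta_n^*)\|_1\le t/4\qquad\text{for some }\mathbf z\in Z.
$$

By Lemma 2, with probability tending to one,

$$
\|\mathbf G_n(\mathbf x)-\mathbf D_1(\mathbf x-\boldsymbol\delta_n^*)\|_1\le t/4\qquad\text{for all }\mathbf x\text{ in the finite set }Z+t\mathbf D_1^{-1}\mathcal E .
$$

When both events occur, the triangle inequality gives (3) at that $\mathbf z$. Lemma 1 then yields $\|\hat{\boldsymbol\delta}_n-\boldsymbol\delta_n^*\|_\infty\le3\kappa t+\kappa t/4$. As $t$ and $\zeta$ are arbitrary, $\hat{\boldsymbol\delta}_n-\boldsymbol\delta_n^*=o_{\mathrm p}(1)$, which proves (i).

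*Part (ii).* Let $t_0=8\sup_n\|\mathbf m_n\|_1$, and choose $s_0>0$ with $\kappa\,\omega(\kappa s_0)<1/8$. By (4), for all large $n$,

$$
\|\mathrm E\,\mathbf G_n(t\mathbf D_1^{-1}\mathbf e)-t\mathbf e\|_1\le t/4\qquad\text{for }\mathbf e\in\mathcal E,\quad t_0<t\le s_0\sqrt n .
$$

For such $t$, condition (3) can fail at $\mathbf z=\mathbf 0$ only if one of the $2N^2$ coordinates of the vectors $\mathbf G_n(t\mathbf D_1^{-1}\mathbf e)$ is more than $t/(4N)$ from its mean. Lemma 1 and Hoeffding's inequality give

$$
\Pr(\sqrt n\,r>3\kappa t)\le C\exp\{-t^2/(8N^2)\}
$$

with $C=4N^2$. Enlarging $C$ extends this to $0\le t\le t_0$. Taking $t=\sqrt n\,s\min\{1/(3\kappa),s_0/R\}$, we obtain $c>0$ such that, for all large $n$,

$$
\Pr(r>s)\le Ce^{-cns^2},\qquad 0\le s\le R .
$$

The case $s=R$ gives the claim about $\Pr(A_n)$. Moreover,

$$
\mathrm E\{\|\hat{\boldsymbol\delta}_n\|_\infty^4\mathbb I(A_n)\}\le n^2\int_0^R4s^3\Pr(r>s)\,\mathrm ds\le 2C/c^2. \tag{5}
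$$

So the first and second powers of $\hat{\boldsymbol\delta}_n\mathbb I(A_n)$ are uniformly integrable, and (1) follows from (i).

*Part (iii).* It suffices to extend the integral in (5) to infinity. Suppose $r>0$, and write $\boldsymbol\theta=\hat{\mathbf f}_\alpha-\mathbf f_\alpha$ and $a_i=\boldsymbol\psi_i^\top\boldsymbol\theta$, so that $|a_i|\le r$. Inequality (2) at $\mathbf x=\hat{\boldsymbol\delta}_n/2$, together with $\boldsymbol\theta^\top\mathbf P\boldsymbol\theta\ge0$, gives

$$
\frac1n\sum_{i=1}^na_i\{\mathbb I(\varepsilon_i\le a_i/2)-\alpha\}\le\lambda r\|\mathbf R_1^\top\mathbf g_\alpha\|_1 .
$$

The indicator equals $\mathbb I(a_i>0)$ unless $|a_i|\le2|\varepsilon_i|$. Hence the $i$-th summand is at least $\alpha(1-\alpha)|a_i|-\min(r,2|\varepsilon_i|)$. Let $4\beta>0$ be the smallest eigenvalue of $\mathbf D_0$. Using $|a_i|\ge a_i^2/r$ and dividing by $r$, we find, for all $n$ beyond a deterministic threshold,

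$$
\frac1n\sum_{i=1}^n\min(1,2|\varepsilon_i|/r)\ge\frac{\boldsymbol\theta^\top\mathbf D_{0,n}\boldsymbol\theta}{r^2}-\lambda\|\mathbf R_1^\top\mathbf g_\alpha\|_1\ge3\beta .
$$

The indices with $|\varepsilon_i|\le\beta r$ contribute at most $2\beta$ to the left side. Thus at least $k=\lceil\beta n\rceil$ indices have $|\varepsilon_i|>\beta r$.

Put $s_1=\beta^{-1}(eM/\beta)^{1/\eta}$. A union bound over sets of $k$ indices, independence, Markov's inequality and $k!\ge(k/e)^k$ give, for $s\ge s_1$,

$$
\Pr(r>s)\le\frac1{k!}\Big\{\sum_{i=1}^n\Pr(|\varepsilon_i|>\beta s)\Big\}^k\le\Big\{\frac{enM}{k(\beta s)^\eta}\Big\}^k\le(s_1/s)^{\eta\beta n}.
$$

With $R=2s_1$ and $\eta\beta n>4$, it follows that

$$
n^2\int_R^\infty4s^3\Pr(r>s)\,\mathrm ds\le\frac{4n^2R^4\,2^{-\eta\beta n}}{\eta\beta n-4}\to0 .
$$

Together with (5), this shows that $\mathrm E\|\hat{\boldsymbol\delta}_n\|_\infty^4$ is bounded for large $n$. By (i) and uniform integrability, $\mathrm E\hat{\boldsymbol\delta}_n\to\boldsymbol\mu$ and $n\,\mathrm{MSE}(\hat{\mathbf f}_\alpha)\to\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top$. Finally, $\lambda^2+n^{-1}+\lambda n^{-1}$ has exact order $n^{-1}$, and $\boldsymbol\mu=\mathbf 0$ when $\lambda=o(n^{-1/2})$. $\square$

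**Proof of Proposition 1:** If $\min_i\varepsilon_i>r$, every fitted residual is positive. Adding a small positive multiple of $\mathbf 1$ to $\hat{\mathbf f}_\alpha$ would then lower the loss and leave the penalty unchanged, which is impossible. So $r\ge\min_i\varepsilon_i$, and likewise $r\ge\min_i(-\varepsilon_i)$. For either sign and all $s>0$,

$$
\Pr(\pm\varepsilon_1>s)^n\le\Pr(r>s)\le\mathrm E(r)/s .
$$

Hence $\mathrm E|\varepsilon_1|^\eta<\infty$ for $0<\eta<1/n$. $\square$
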